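# Generic Identification of Multidimensional Screening with Unknown Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Rochet–Choné model of screening along $J\ge2$ dimensions when the utility function, the cost function, and the distribution of tastes are all unknown. With one dimension, such a model is not identified from a single market. Suppose that the primitives are smooth and that utility and cost have no interaction among all $J$ attributes, as under additive separability. We show that, for a generic taste density, choices and payments in one market identify the seller's weight on consumer surplus and, on a region containing every efficient product, marginal costs and utility (up to an affine normalization). They also identify the types of the perfectly screened consumers who buy in that region. No instrument, covariate, or assumption on the equilibrium is needed. For every smooth density, and without the interaction restriction on costs, a generic binary cost shifter identifies an analytic utility function of the same class, provided that the smoothly screened types of the two markets overlap. With $J+2$ markets that have generic densities, the interaction restriction can be dropped. We also give a consistent estimator for the single-market case.

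## 1 Introduction

We study what one market reveals about a multidimensional screening model. A seller offers products with $J$ continuous attributes at a nonlinear tariff. A consumer with private taste vector $\theta$ values product $q$ at $\theta\cdot v(q)$. The researcher sees choices and payments, but does not know the utility function $v$, the cost function $C$, or the taste density $f$.

For $J=1$ the model is not identified, because a change in the curvature of $v$ can be offset by changes in $C$ and $f$. The literature therefore parametrizes costs (Luo, Perrigne, and Vuong, 2018) or uses exogenous changes in the contract (D'Haultfœuille and Février, 2020; Centorrino, Fève, and Florens, 2026). This matters because the curvature of $v$ governs how consumers respond to any other tariff.

For $J\ge2$, Aryal and Zincenko (2026) (henceforth, AZ) identify the model of Rochet and Choné (1998) when $v$ is known, $C$ is quadratic and separable, and the equilibrium meets several high-level conditions. They point out that marginal prices alone cannot separate $\theta$ from an unknown $v$. They suggest a binary cost shifter, but leave open how to match consumers of the same type across two markets without a scalar rank.

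We show that the second market is generically unnecessary. Let the primitives be smooth, and let $v$ and $C$ be sums of unknown functions, each of which omits at least one attribute. Then one market identifies both functions, up to normalizations, on a region containing all efficient products, unless $f$ solves one fixed algebraic differential equation on an open set (Theorem 1). The reason is that the seller's optimality gives an equation in $J$ variables, while the unknowns are functions of fewer variables. This has no nonparametric counterpart when $J=1$.

Our argument has three steps. First, we prove that the optimal menu is smooth and perfectly screening on a nonempty open set, which can be read from the data. Second, we write the seller's optimality condition on that set in terms of observables. Third, we show that if two different specifications satisfy this condition, then the Taylor coefficients of $\log f$ up to order $N$ depend on only $O(N^{J-1})$ numbers. A generic density needs about $N^J/J!$.

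The same method addresses the matching problem of AZ. For every smooth density, a generic cost shift identifies an analytic $v$ of the above form, and hence the matching, under an overlap condition (Theorem 2). In addition, $J+2$ markets with generic densities make the restriction on $v$ and $C$ unnecessary (Theorem 3).

The closest result in spirit is that of Ekeland, Heckman, and Nesheim (2004). They obtain generic identification in one hedonic market with a scalar attribute, using observed consumer characteristics. With several attributes, Chernozhukov, Galichon, Henry, and Pass (2021) and Gunsilius (2018) fix the distribution of the unobservables. Early versions of AZ (Aryal, 2015) proposed a binary-shifter argument under high-level conditions; see the account in Gunsilius (2018). Counting Taylor coefficients of superpositions of functions of fewer variables is an idea of Hilbert (1902) and Ostrowski (1920). Here $f$ is not such a superposition, since it also involves the endogenous tariff, and the main work is to eliminate the tariff.

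Our results have limits. The exceptional equation has high order, and we do not compute it. Theorem 1 therefore does not certify familiar densities such as the normal, and for $J\ge3$ the uniform density is exceptional. We recover nothing about excluded or bunched types except by analytic continuation.

**Notations.** Smooth means $C^\infty$. We write $Dv$ for the Jacobian, $D^2h$ for the Hessian, $|S|$ for Lebesgue measure, and $B_r(\theta)$ for an open ball. The *jet* $j^mh(q)$ lists the partial derivatives of $h$ at $q$ of orders $0,\dots,m$, and $\mathsf D^mh(q)$ lists those of orders $1,\dots,m$. A *rational map* has components that are ratios of polynomials with integer coefficients, and is defined where the denominators do not vanish. Given $N$, put
$$L=\binom{N+J}{J}-1,\qquad T=\binom{N+J+2}{J-1}.$$
Thus $\mathsf D^Nh(q)\in\mathbb R^L$, and $T$ counts the monomials of degree at most $N+3$ in $J-1$ variables.

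## 2 The Model

Let $J\ge2$. Products lie in an open set $\mathcal Q\subseteq\mathbb R^J$, and an outside option $q_0\in\mathcal Q$ is available at price $p_0$. A type-$\theta$ consumer who pays $p$ for $q$ obtains $\theta\cdot v(q)-p$. The seller maximizes profit plus $1-\alpha$ times consumer surplus, where $\alpha\in(0,1]$. The monopolist in AZ has $\alpha=1$, and smaller values describe a regulated firm. A *structure* is $s=(\Theta,f,v,C,\alpha)$, and all five components are unknown.

**Assumption 1.**

(a) The type space $\Theta\subset\mathbb R^J$ is compact and convex with nonempty interior. The density $f$ extends to a smooth positive function on a neighborhood of $\Theta$.

(b) $v$ is a smooth diffeomorphism from $\mathcal Q$ onto $\mathbb R^J$.

(c) $c=C\circ v^{-1}$ is smooth, and the eigenvalues of $D^2c$ lie in some interval $[\lambda,\Lambda]\subset(0,\infty)$.

In the coordinates $x=v(q)$, this is a smooth version of the environment in AZ. Let $x_0=v(q_0)$. As in Rochet and Choné (1998), the seller also supplies the outside option, and she chooses the indirect utility $u$ to maximize
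$$\int_\Theta\big[\theta\cdot\nabla u-c(\nabla u)-\alpha u\big]f\,d\theta \tag{1}$$
over convex $u\in H^1(\operatorname{int}\Theta)$ with $u(\theta)\ge\theta\cdot x_0-p_0$. The objective is continuous and coercive on this closed convex set, strictly concave in $\nabla u$, and strictly decreasing in additive constants. So the maximizer exists and is unique.

The researcher knows the distribution of
$$Q=v^{-1}(\nabla u(\theta)),\qquad P=\theta\cdot\nabla u(\theta)-u(\theta).$$
Two structures are *observationally equivalent* if they generate the same distribution. Adding a constant to $C$ changes no behavior. Neither does replacing $(\theta,v)$ by $(M^{-\top}\theta,Mv+b)$ for an invertible matrix $M$. Identification is always understood up to these normalizations.

Call an interior type *regular* if $u$ is smooth near it with positive definite Hessian. Let $U$ be the open set of regular types and $\mathcal R$ the set of products they buy. Let
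$$\mathcal E=v^{-1}\big((\nabla c)^{-1}(\operatorname{int}\Theta)\big)$$
be the set of products that are efficient for some interior type. It is open and connected.

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) The allocation is a smooth diffeomorphism from $U$ onto the open set $\mathcal R$, and no other interior type buys in $\mathcal R$. On $U$,*
$$\operatorname{div}\big[f\,(\theta-\nabla c(\nabla u))\big]+\alpha f=0. \tag{2}$$

*(b) The products outside $\mathcal R$ that interior types buy form a Lebesgue-null set.*

*(c) $\mathcal E\setminus\mathcal R$ is Lebesgue-null. In particular, $\mathcal R\neq\emptyset$ and $\mathcal E\subseteq\operatorname{cl}\mathcal R$.*

This lemma takes the place of the high-level conditions in AZ, and it allows any pattern of exclusion and bunching. For the uniform density and quadratic cost, McCann, Rankin, and Zhang (2024, Theorem 1.1) show that the interior region of strict convexity is open and that $u$ is smooth there. We use no regularity at $\partial\Theta$, where even continuity of the allocation is unsettled (see their Remark 1.9).

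We close the section with our restriction on functional form.

**Assumption 2.** Each $h\in\{v_1,\dots,v_J,C\}$ satisfies $\partial_1\partial_2\cdots\partial_Jh=0$ on the interior of the support of $Q$.

The leading example has utility $\sum_j\theta_jv_j(q_j)$ and cost $\sum_jC_j(q_j)$, with all $2J$ functions unknown. For $J\ge3$, the assumption also allows arbitrary complementarities among any $J-1$ attributes, in both utility and cost.

## 3 Identification

In this section, we first express the optimality conditions in terms of observables. By Lemma 1, on $\mathcal R$ there is a smooth tariff $p$, a smooth positive density $g$ of purchases, and a smooth map $\vartheta$ giving the type who buys each product. Define
$$\Gamma_{ij}=(Dv)^{-1}\partial_i\partial_jv,\qquad H_{ij}=\partial_i\partial_jp-\Gamma_{ij}\cdot\nabla p,\qquad Y=H^{-1}(\nabla p-\nabla C). \tag{3}$$

The array $\Gamma$ measures the curvature of utility. In the separable case, its nonzero entries are $v_j''/v_j'$. Since $\partial_i\partial_jv=Dv\,\Gamma_{ij}$, two utility functions have the same $\Gamma$ exactly when $D\tilde v\,(Dv)^{-1}$ is locally constant. Thus, on a connected open set, $\tilde\Gamma=\Gamma$ if and only if $\tilde v=Mv+b$.

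**Lemma 2.** *Under Assumption 1, $H$ is positive definite on $\mathcal R$, and there*
$$\vartheta=(Dv)^{-\top}\nabla p,\qquad f(\vartheta)=g\,\frac{|\det Dv|}{\det H}, \tag{4}$$
$$\operatorname{div}(gY)+\alpha g=0. \tag{5}$$
*If $\tilde s$ also satisfies Assumption 1 and is observationally equivalent to $s$, then $\mathcal R$ and $\tilde{\mathcal R}$ differ by a null set, and $(p,g)=(\tilde p,\tilde g)$ on their intersection.*

Eq. (5) is the rule of Ramsey (1927) for a continuum of products. If all markups rise by a small fraction $\epsilon$, the buyer of $q$ moves by $-\epsilon Y(q)$. At the optimum, this lowers the sales of every product by the same fraction $\alpha\epsilon$. When $J=1$, Eq. (5) can be solved for $C'$ whatever $v$ is, which is why that case is not identified.

Next, we ask when Eq. (5) has a second solution. A *candidate* on an open set $W\subseteq\mathcal R$ is a triple $(\tilde v,\tilde C,\tilde\alpha)$ that is smooth on $W$, has $D\tilde v$ invertible, $\tilde H$ positive definite, and $\tilde\alpha>0$, and solves Eq. (5) with the observed $(p,g)$. It need not come from an equilibrium.

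**Lemma 3.** *For each $J\ge2$ and $N\ge1$ there is a finite family of rational maps with the following property. Let $s$ satisfy Assumption 1, and let a candidate on $W$ have $(\tilde\Gamma,\nabla\tilde C)\ne(\Gamma,\nabla C)$ at every point of $W$. Then, for every $q$ in a dense open subset of $W$,*
$$\mathsf D^N\log f(\vartheta(q))=\Phi\big(j^{N+3}(v,C)(q),\ j^{N+3}(\tilde v,\tilde C)(q),\ \omega\big) \tag{6}$$
*for some $\Phi$ in the family and some $\omega\in\mathbb R^{4T+J^2+2}$.*

The tariff is a function of $J$ variables, but it enters Eq. (6) only through the $O(N^{J-1})$ numbers in $\omega$. We therefore never need to know how the equilibrium responds to a change in $f$. This leads to our main result.

**Theorem 1.** *Let $J\ge2$ and $N=5J^3$. There is a nonzero polynomial $\mathcal P$ on $\mathbb R^L$, with integer coefficients and depending only on $J$, for which the following holds. Call $f$* nondegenerate *if $\mathcal P(\mathsf D^N\log f)$ does not vanish identically on any nonempty open subset of $\Theta$.*

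*(a) Let $s$ and $\tilde s$ satisfy Assumptions 1 and 2 and be observationally equivalent. If $f$ is nondegenerate, then $\tilde\alpha=\alpha$, and*
$$\tilde\Gamma=\Gamma,\qquad\nabla\tilde C=\nabla C\qquad\text{on }\operatorname{cl}\mathcal R .$$
*Hence, on each connected open subset of $\operatorname{cl}\mathcal R$, including $\mathcal E$, we have $\tilde v=Mv+b$. At the points of that subset in $\mathcal R\cap\tilde{\mathcal R}$, we also have $\tilde\vartheta=M^{-\top}\vartheta$ and $\tilde f(\tilde\vartheta)=|\det M|f(\vartheta)$.*

*(b) Among the smooth positive densities on $\Theta$, the nondegenerate ones contain a set that is $C^N$-open and $C^\infty$-dense. Moreover, for every such density $f_0$, the density proportional to $f_0e^{\rho}$ is nondegenerate for Lebesgue-almost every polynomial $\rho$ of degree at most $N$.*

We make three remarks. First, nondegeneracy concerns only the true density. The same condition works for all $v$, $C$, $\alpha$, and outside options, and it is not imposed on $\tilde f$.

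Second, examples are easy to give. Almost every member of the exponential family of AZ is nondegenerate when the family includes all monomials up to degree $N$. So is every member whose coefficients are algebraically independent, because $\mathcal P(\mathsf D^N\rho(\theta))$ is then a polynomial in $\theta$ that is nonzero at the origin.

Third, if utility and cost are restricted to be real analytic, they are identified on all of $\mathcal Q$. If $f$ is also analytic, its values on the regular types determine it on the rest of a given support, as in AZ.

### 3.1 Discussion

#### 3.1.1 The Role of the Assumptions

For $J\ge3$, neither Assumption 2 nor the exceptional set can be removed from Theorem 1.

**Proposition 1.** *Let $J\ge3$.*

*(a) Under Assumption 1 alone, no structure has $v$ identified on $\mathcal E$.*

*(b) Let $f$ be uniform on the unit ball, $v(q)=q$, $C(q)=|q|^2/2$, and $(q_0,p_0)=(0,0)$. Then $v$ is not identified on $\mathcal E$ under Assumptions 1 and 2.*

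#### 3.1.2 A Binary Cost Shifter

Now let two markets share $(\Theta,f,v,\alpha)$ and have costs $C_1$ and $C_2$. Call such a pair *admissible* if both markets satisfy Assumption 1, and $v$ is real analytic with $\partial_1\cdots\partial_Jv=0$. The costs need not satisfy Assumption 2.

The pair *overlaps* if some type is regular in both markets. By Lemma 1, the share of regular types equals the mass of the absolutely continuous part of the distribution of $Q$. If these two observable shares sum to more than one, then every pair that generates the data overlaps.

**Theorem 2.** *Fix $(\Theta,f,v,C_1,\alpha)$ satisfying Assumption 1, with $v$ real analytic and $\partial_1\cdots\partial_Jv=0$. Fix any $\bar c$ satisfying Assumption 1(c), and let*
$$C_2=c_2\circ v,\qquad c_2(x)=\bar c(x)+e^{-|x|^2}\rho(x),$$
*where $\rho$ is a polynomial of degree at most $5J^3$, small enough to preserve Assumption 1(c). For almost every such $\rho$, every admissible overlapping pair that is observationally equivalent in both markets has $\tilde v=Mv+b$ on $\mathcal Q$.*

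Eq. (4) then gives the regular types of both markets in common units, so the same-type matching $\vartheta_2^{-1}\circ\vartheta_1$ is identified. The density may be degenerate, and the two tariffs need not cross. Taking $\bar c=C_1\circ v^{-1}$ shows that the shift may be arbitrarily small.

#### 3.1.3 Several Consumer Groups

Suppose instead that the seller offers separate menus to groups that share $(\Theta,v,C,\alpha)$. The researcher assumes no relation among their taste densities. Each additional group then frees one function from Assumption 2.

**Theorem 3.** *There is an integer $N'$, depending only on $J$, with the following property. Impose Assumption 1, and impose Assumption 2 on all but $k$ designated functions among $v_1,\dots,v_J,C$. Fix $(\Theta,v,C,\alpha)$ and smooth positive densities $f_1^0,\dots,f_{k+1}^0$. For almost every $(k+1)$-tuple of polynomials $\rho_i$ of degree at most $N'$, the markets with densities $f_i\propto f_i^0e^{\rho_i}$ identify $\alpha$, and they identify $\Gamma$ and $\nabla C$ on $\mathcal E$.*

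Thus two generic groups allow a general cost function, and $J+2$ allow general utility and cost functions.

## 4 Estimation

In this section, we construct an estimator from a random sample $Q_1,\dots,Q_n$ in one market. As in the main text of AZ, the tariff and the screened region are known. Fix a closed ball $\mathcal K\subset\mathcal R$, and normalize $v=0$ and $Dv=I$ at its center.

Let $\mathcal N$ be a set of triples $\eta=(\tilde\Gamma,\nabla\tilde C,\tilde\alpha)$ that is compact in the sup-norm on $\mathcal K$ and contains the truth $\eta_0$. Each triple must come from smooth functions $(\tilde v,\tilde C)$ that satisfy the restriction in Assumption 2 on $\mathcal K$, with $D\tilde v$ invertible, $\tilde H$ positive definite, and $\tilde\alpha>0$. Let $Y_\eta$ be the corresponding field in Eq. (3).

Choose $\phi_1,\phi_2,\ldots\in C_c^\infty(\operatorname{int}\mathcal K)$ with $C^1$-norm at most one and $C^1$-dense span. Let $\hat\eta$ minimize over $\mathcal N$
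$$\sum_{k\ge1}2^{-k}\Big(\frac1n\sum_{i:\,Q_i\in\mathcal K}\big[\tilde\alpha\,\phi_k(Q_i)-Y_\eta(Q_i)\cdot\nabla\phi_k(Q_i)\big]\Big)^2 .$$
This criterion requires neither a density estimate nor a solution of the seller's problem.

**Theorem 4.** *Under Assumptions 1 and 2, if $f$ is nondegenerate, then $\hat\eta\to\eta_0$ almost surely. The implied normalized $\hat v$ and the type map $(D\hat v)^{-\top}\nabla p$ converge almost surely to $v$ and $\vartheta$, uniformly on $\mathcal K$.*

## 5 Conclusion

Several dimensions make the screening problem harder to solve, but they make its solution more informative. With smooth primitives and no interaction among all attributes, the seller's optimality condition generically identifies utility, marginal costs, and her objective on the regular region of one market. Convergence rates remain open. So does a usable description of the exceptional densities, which would show whether identification is weak near standard parametric families.

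## A Appendix: Proofs

**Proof of Lemma 1.** Write $w=\theta-\nabla c(\nabla u)$, and let $K$ denote constants that may change from line to line. Extend $u$ to $\partial\Theta$ by lower semicontinuity, and put
$$\pi(x)=\max_{\theta\in\Theta}\{\theta\cdot x-u(\theta)\}.$$
This function is finite and convex, and $\partial\pi(x)$ is the set of maximizers. Since the feasible set is convex,
$$\int(w\cdot\nabla\psi-\alpha\psi)f\le0\quad\text{whenever $u+\psi$ is feasible.} \tag{A.1}$$

The participation constraint binds at no more than one point of $U$. Small smooth variations of either sign are feasible near every other point of $U$, which gives Eq. (2). Two interior types who buy the same product are joined by a segment on which $u$ is affine. This proves part (a).

For parts (b) and (c) we use two inequalities. Let $\ell$ be affine with slope $x$, and put $y=\nabla c(x)$ and $\psi=(\ell-u)^+$. Then $u+\psi$ is feasible, and strong convexity of $c$ gives $w\cdot\nabla\psi\ge(\theta-y)\cdot\nabla\psi+\lambda|\nabla\psi|^2$. Integrating by parts in (A.1), with outer normal $\nu$,
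$$\lambda\int|\nabla\psi|^2f+\int_{\partial\Theta}\psi f\,(\theta-y)\cdot\nu\le K(1+|y|)\int\psi. \tag{A.2}$$
Also, if $S$ and $S+z$ lie in the convex set $\Theta$, then
$$\int_S|\psi(\theta+z)-\psi(\theta)|^2\le|z|^2\int_\Theta|\nabla\psi|^2. \tag{A.3}$$

*Step 1: $\nabla u$ is locally Lipschitz in $\operatorname{int}\Theta$.* This is the argument of Caffarelli and Lions, in the form given by McCann, Rankin, and Zhang (2023). We repeat it to cover $\alpha<1$.

Let $B_{2d}(\theta_1)\subset\Theta$, let $\ell_1$ support $u$ at $\theta_1$, and let $r<d/4$. Let $h$ be the maximum of $u-\ell_1$ on $\operatorname{cl}B_r(\theta_1)$, attained at $\theta_1+re$ with $|e|=1$, and suppose $h>0$. Any subgradient of $u-\ell_1$ at that point equals $ke$ with $k\ge h/r$. Writing $t=e\cdot(\theta-\theta_1)$, we get $u-\ell_1\ge ht/r$ when $t\ge r$.

Take $\ell=\ell_1+h(t+r)/(2r)$. Its slope is bounded for fixed $d$, because $u$ is locally Lipschitz. The convex set $S=\{\psi>0\}$ lies in $\{|t|<r\}$, and $\psi\le h$ and $\psi(\theta_1)=h/2$. The divergence theorem for the field $\theta-\theta_1$ on $S$ bounds the area of $\partial S\cap\partial\Theta$ by $J|S|/(2d)$. So (A.2) gives $\int|\nabla\psi|^2\le Kh|S|$.

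Contract $S$ toward $\theta_1$ by the factor $d/\operatorname{diam}\Theta$. On the contracted set, $\psi\ge h/4$ by concavity, while $\theta+2re$ lies in $\Theta\setminus S$. Then (A.3) gives $h^2|S|\le Kr^2h|S|$. Hence $h\le Kr^2$, which for a convex function is the claim.

*Step 2: an estimate that holds despite bunching.* Call an interior type $\theta_0$ *good* if $\nabla u(\theta_0)\ne x_0$, the Hessian $D^2u(\theta_0)$ exists and is positive definite, and $\theta_0$ is a Lebesgue point of $D^2u$. For such a type, $\partial\pi(\nabla u(\theta_0))=\{\theta_0\}$. Fix an open ball $V$ around $\theta_0$ with closure in $\operatorname{int}\Theta$. By upper semicontinuity, there is a ball $O$ around $\nabla u(\theta_0)$ with $x_0\notin O$ and $\partial\pi(\operatorname{cl}O)\subset V$.

For $\phi\in C_c^\infty(O)$, perturb the tariff and set
$$u_t(\theta)=\max_x\{\theta\cdot x-\pi(x)+t\phi(x)\},\qquad\theta\in\operatorname{int}\Theta.$$
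This function is convex, and it satisfies participation because $\phi(x_0)=0$ and $\pi(x_0)\le p_0$. By compactness, $u(\theta)-\theta\cdot x+\pi(x)$ is bounded away from zero on $(\Theta\setminus V)\times\operatorname{cl}O$. So for small $|t|$, $u_t=u$ outside $V$, and $u_t$ is feasible.

For $\theta\in V$, any maximizer satisfies $x(t)=\nabla u\big(\theta+t\nabla\phi(x(t))\big)$. The envelope theorem gives $u_t-u=\int_0^t\phi(x(t'))\,dt'$. By Step 1, the following limits hold boundedly and almost everywhere as $t\to0$:
$$\frac{u_t-u}{t}\to\phi(\nabla u),\qquad\frac{u_t+u_{-t}-2u}{t^2}\to\nabla\phi(\nabla u)^\top D^2u\,\nabla\phi(\nabla u).$$
Define
$$\mu=-f^{-1}\operatorname{div}(fw)-\alpha=\operatorname{tr}\big[D^2c(\nabla u)D^2u\big]-(J+\alpha+w\cdot\nabla\log f),$$
which is bounded on $V$. Inequality (A.1) reads $\int(u_{\pm t}-u)\mu f\le0$. Therefore
$$\int\phi(\nabla u)\,\mu f=0,\qquad\int\nabla\phi(\nabla u)^\top D^2u\,\nabla\phi(\nabla u)\,\mu f\le0. \tag{A.4}$$

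Let $\chi\in C_c^\infty(O)$. Apply the second relation to $k^{-1}\chi(x)\sin(ke\cdot x)$ and $k^{-1}\chi(x)\cos(ke\cdot x)$, add, and let $k\to\infty$. This gives $\int\chi(\nabla u)^2(e^\top D^2u\,e)\mu f\le0$ for every vector $e$.

Fix $\theta_1\in V$ and freeze the coefficients of $\mu$ there. That is, let $\mu_1=\operatorname{tr}(A_1D^2u)-b_1$, where $A_1$ and $b_1$ are the values at $\theta_1$ of $D^2c(\nabla u)$ and $J+\alpha+w\cdot\nabla\log f$. Since $A_1$ is positive definite, the last inequality and the first relation in (A.4) give $\int\chi(\nabla u)^2\mu_1\mu f\le0$. On $V$ we have $|\mu-\mu_1|\le K|\theta-\theta_1|$. The Cauchy–Schwarz inequality yields
$$\int\chi(\nabla u)^2\mu_1^2\le K\int\chi(\nabla u)^2|\theta-\theta_1|^2. \tag{A.5}$$

*Step 3: good types are regular.* Let $D^2u(\theta_0)\succeq4\kappa I$ with $\kappa>0$. For $\theta_1$ near $\theta_0$ and small $r$, let $G_r$ be the mean of $D^2u$ on $B_r(\theta_1)$, and let $E_r$ be the root mean square of $D^2u-G_r$ there. The constants below do not depend on $\theta_1$ or $r$. Suppose that
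$$G_r\succeq2\kappa I,\qquad E_r\le\epsilon_0. \tag{A.6}$$

On the unit ball, the map $z\mapsto r^{-1}[\nabla u(\theta_1+rz)-\nabla u(\theta_1)]-G_rz$ is uniformly Lipschitz and vanishes at $0$. Its derivative has root mean square $E_r$. By the Arzelà–Ascoli theorem, it is bounded by $\kappa$ if $\epsilon_0$ is small. Thus $z\cdot[\nabla u(\theta_1+rz)-\nabla u(\theta_1)]\ge\kappa r$ for $|z|=1$. By convexity, $|\nabla u-\nabla u(\theta_1)|\ge\kappa r$ outside $B_r(\theta_1)$.

Take $0\le\chi\le1$ supported in $B_{\kappa r}(\nabla u(\theta_1))$ and equal to one on the ball of half that radius. Then $\chi(\nabla u)$ vanishes outside $B_r(\theta_1)$. By Step 1, it equals one on $B_{\sigma r}(\theta_1)$ for a fixed $\sigma\in(0,1)$. So (A.5) gives $\int_{B_{\sigma r}(\theta_1)}\mu_1^2\le Kr^{J+2}$.

Let $\zeta$ be the Newtonian potential of $\mu_1\mathbf 1_{B_{\sigma r}(\theta_1)}$ for the operator $\operatorname{tr}(A_1D^2)$. Then $\int|D^2\zeta|^2\le Kr^{J+2}$. The entries of $D^2(u-\zeta)-G_r$ are harmonic for that operator on $B_{\sigma r}(\theta_1)$. The interior gradient estimate gives
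$$E_{\tau r}\le K\tau E_r+K\tau^{-J/2}r\qquad\text{for }\tau\le\sigma/2.$$
Fix such a $\tau\le1/4$ with $K\tau\le1/2$, and put $K'=4K\tau^{-J/2}$. Then (A.6) implies
$$E_{\tau r}+K'\tau r\le\tfrac12(E_r+K'r),\qquad|G_{\tau r}-G_r|\le\tau^{-J/2}E_r.$$

Since $\theta_0$ is a Lebesgue point, we can choose $r$ so that $G_r\succ3\kappa I$ and $E_r+K'r<\min\{\epsilon_0,\kappa\tau^{J/2}/2\}$ at $\theta_1=\theta_0$. These strict inequalities persist for $\theta_1$ nearby. By induction, (A.6) holds at every radius $\tau^kr$, with $E_{\tau^kr}\le2^{-k}\epsilon_0$.

By Campanato's integral characterization of Hölder continuity, $D^2u$ is Hölder continuous and positive definite near $\theta_0$. Participation is slack there because $\nabla u(\theta_0)\neq x_0$. Two-sided variations give $\mu=0$, and interior Schauder estimates make $u$ smooth. Hence $\theta_0\in U$.

The interior types that are not good consist of a null set, critical points of $\nabla u$, and buyers of $x_0$. By the area formula, the locally Lipschitz map $\nabla u$ sends them to a null set. This proves part (b).

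*Step 4: almost every efficient product is sold.* Let $y=\nabla c(x)\in\operatorname{int}\Theta$, and suppose that $\pi$ has a second-order Taylor expansion at $x$. By Alexandrov's theorem, this holds for almost every $x$. By part (b), it suffices to show that $\theta_0=\nabla\pi(x)$ is interior.

Suppose not, and let $\nu_0$ be an outer unit normal at $\theta_0$. Then $\pi(x+t\nu_0)=\pi(x)+t\nu_0\cdot\theta_0$ for $t\ge0$. The Taylor expansion therefore gives $\pi(x-t\nu_0)=\pi(x)-t\nu_0\cdot\theta_0+o(t^2)$.

Take $\ell(\theta)=\theta\cdot x-\pi(x)+\epsilon$. The set $S=\{\psi>0\}$ has positive measure and shrinks to $\theta_0$ as $\epsilon\to0$. For $\theta\in S$ we have $\pi(x-t\nu_0)\ge\pi(x)-\epsilon-t\nu_0\cdot\theta$, so
$$t\,\nu_0\cdot(\theta_0-\theta)\le\epsilon+o(t^2).$$
Taking $t$ to be an arbitrarily large multiple of $\sqrt\epsilon$ shows that $d_\epsilon=\sup_S\nu_0\cdot(\theta_0-\theta)=o(\sqrt\epsilon)$.

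Let $z=2d_\epsilon(y-\theta_0)/[\nu_0\cdot(\theta_0-y)]$. For small $\epsilon$, the set $S+(y-\theta_0)$ lies in $\Theta$. Hence so does $S+z$, which is disjoint from $S$. Now $\psi\le\epsilon$, and $\psi\ge\epsilon/2$ on the contraction of $S$ toward $\theta_0$ by one half. The boundary term in (A.2) is nonnegative because $y\in\Theta$. So (A.2) and (A.3) give
$$2^{-J-2}\epsilon^2|S|\le\int\psi^2\le K|z|^2\epsilon|S|=o(\epsilon^2)|S|,$$
a contradiction. ∎

**Proof of Lemma 2.** On $\mathcal R$ we have $p=\pi\circ v$ and $\vartheta=\nabla\pi\circ v$. Differentiating gives $\nabla p=Dv^\top\vartheta$ and
$$H=Dv^\top D\vartheta=Dv^\top D^2\pi\,Dv\succ0.$$
The change of variables formula gives Eq. (4). Since $w=(Dv)^{-\top}(\nabla p-\nabla C)$, we have $Y=(D\vartheta)^{-1}w$. So $Y$ is the vector field $w$ written in the coordinates $q$, and the weak form of Eq. (2) becomes that of Eq. (5).

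By Lemma 1(b), $g\mathbf 1_{\mathcal R}$ is the density of the absolutely continuous part of the distribution of $Q$. The last statement follows from uniqueness of the Lebesgue decomposition and continuity of $p$ and $g$. ∎

The remaining proofs use the formal part of the Cauchy–Kovalevskaya theorem, which does not require analyticity.

**Lemma A.1.** *Let smooth functions $y_1,\dots,y_r$ of $J$ variables satisfy, near a point,*
$$\sum_{i=1}^r\sum_{|\beta|=k_i}a_{li\beta}\,\partial^\beta y_i=a_l,\qquad l=1,\dots,r.$$
*The coefficients $a$ are smooth functions of the independent variable and of the derivatives of each $y_i$ of order below $k_i$. Suppose that the symbol $\big(\sum_\beta a_{li\beta}\xi^\beta\big)_{l,i}$ is nonsingular at the point for some $\xi\in\mathbb R^J$. If $k_i+m\le N+3$ for all $i$, then the jets $j^{k_i+m}y_i$ at the point are given by a universal rational map of:*

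*(i) a $J\times J$ matrix;*

*(ii) at most $(k_1+\dots+k_r)T$ numbers, called Cauchy data;*

*(iii) the partial derivatives of order at most $m$ of the coefficients with respect to their arguments, evaluated at the point.*

**Proof.** The matrix in (i) defines linear coordinates $z$ whose first coordinate has gradient $\xi$. In these coordinates, the symbol is the matrix multiplying $(\partial_{z_1}^{k_i}y_i)_i$. The Cauchy data are the derivatives of $y_i$ of order at most $k_i+m$ with fewer than $k_i$ differentiations in $z_1$. There are at most $k_iT$ of them.

Apply $\partial_z^\delta$ to the system, where $|\delta|\le m$, and invert the symbol. This expresses each $\partial_z^\delta\partial_{z_1}^{k_i}y_i$ rationally in (i), (iii), and two kinds of derivatives of the $y_j$. The first kind has order below $k_j+|\delta|$. The second has order $k_j+|\delta|$ and fewer than $k_j+\delta_1$ differentiations in $z_1$. Induct on $|\delta|$, and within that on $\delta_1$. ∎

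**Proof of Lemma 3.** It suffices to show that each nonempty open $W'\subseteq W$ contains a nonempty open set on which Eq. (6) holds. By Eq. (5), neither $Y$ nor $\tilde Y$ vanishes on an open set. Shrink $W'$ so that both are nonzero throughout.

Put $\gamma=\log g$. By Eq. (4) and the chain rule, $\mathsf D^N\log f(\vartheta(q))$ is rational in $j^N\gamma$, $j^{N+2}p$, and $j^{N+2}v$ at $q$. Expanding Eq. (5) gives
$$Y\cdot\nabla\gamma-\sum_{i,j,k}(H^{-1})_{ij}Y_k\,\partial_i\partial_j\partial_kp=a. \tag{A.7}$$
Here $Y$, $H$, and $a$ are rational in $\nabla p$, $D^2p$, $\alpha$, $j^3v$, and $j^2C$. The candidate satisfies the same equation with tildes. We distinguish three cases.

*Case 1: $H\ne\tilde H$ somewhere in $W'$.* View the two equations as a system for $(\gamma,p)$ of orders $(1,3)$. The determinant of its symbol is
$$(Y\cdot\xi)\,(\tilde Y\cdot\xi)\;\xi^\top(H^{-1}-\tilde H^{-1})\xi .$$
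On the open set where $H\ne\tilde H$, this is a product of nonzero polynomials in $\xi$, since both matrices are symmetric. Lemma A.1 with $m=N-1$ gives $j^N\gamma$ and $j^{N+2}p$ from $4T$ Cauchy data.

*Case 2: $H\equiv\tilde H$ on $W'$, and $\nabla(p-C)$ and $\nabla(p-\tilde C)$ are linearly independent somewhere.* Then $(v,\tilde C,\tilde\alpha)$ also solves Eq. (5). Put $\hat c=\tilde C\circ v^{-1}$ and $\hat w=\theta-\nabla\hat c(\nabla u)$. In the coordinates $\theta$, the two equations read
$$\begin{aligned}w\cdot\nabla\log f-\operatorname{tr}[D^2c(\nabla u)D^2u]&=-(J+\alpha),\\ \hat w\cdot\nabla\log f-\operatorname{tr}[D^2\hat c(\nabla u)D^2u]&=-(J+\tilde\alpha).\end{aligned}$$
This is a system for $(\log f,u)$ of orders $(1,2)$. The determinant of its symbol is
$$(\hat w\cdot\xi)\,\xi^\top D^2c\,\xi-(w\cdot\xi)\,\xi^\top D^2\hat c\,\xi.$$
On an open set, $w$ and $\hat w$ are independent. There we can choose $\xi$ with $w\cdot\xi=0\ne\hat w\cdot\xi$, and the determinant is nonzero because $D^2c\succ0$. The derivatives of $c$ and $\hat c$ at $v(q)$ are rational in the jets of $v$, $C$, and $\tilde C$ at $q$. Lemma A.1 with $m=N-1$ gives $j^N\log f$ from $3T$ Cauchy data and the $J\le T$ coordinates of $\theta$.

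*Case 3: $H\equiv\tilde H$, and the two gradients are linearly dependent throughout $W'$.* With $\Delta=\tilde C-C$, we have on $W'$, for all $i$ and $j$,
$$(\Gamma_{ij}-\tilde\Gamma_{ij})\cdot\nabla p=0,\qquad\partial_i\Delta\,\partial_j(p-C)-\partial_j\Delta\,\partial_i(p-C)=0.$$
We have $(\tilde\Gamma,\nabla\tilde C)\ne(\Gamma,\nabla C)$ and $J\ge2$. So at each point, one of these finitely many equations has the form $b\cdot\nabla p=b_0$ with $b\ne0$, where $b$ and $b_0$ are rational in the 2-jets of $v,C,\tilde v,\tilde C$. Choose $\xi$ with $b\cdot\xi\neq0$ and $Y\cdot\xi\ne0$. Lemma A.1 with $m=N+1$ gives $j^{N+2}p$ from $T$ Cauchy data. Then (A.7) is a first-order equation for $\gamma$, which gives $j^N\gamma$ from $T$ more.

Each case uses jets of $v,C,\tilde v,\tilde C$ of order at most $N+3$, one matrix, the pair $(\alpha,\tilde\alpha)$, and at most $4T$ further numbers. Only finitely many rational maps occur. ∎

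**Proof of Theorem 1.** If $\partial_1\cdots\partial_Jh=0$ on an open set, then $\partial^\beta h=0$ there unless some $\beta_j$ is zero. So $j^{N+3}h$ lies in a fixed coordinate subspace of dimension at most $JT$. Restrict the maps of Lemma 3 to these subspaces for all $2(J+1)$ functions, and discard any map whose domain becomes empty. The restricted maps have at most
$$d=(2J^2+2J+4)T+J^2+2$$
arguments. For $N=5J^3$ and $J\ge2$,
$$\frac{L+1}{T}=\frac{(N+1)(N+2)(N+3)}{J(N+J+1)(N+J+2)}\ge\frac{N+3-2J}{J}>5J^2-2\ge2J^2+2J+5.$$
Also $T\ge N+J+2>J^2+2J+3$. Hence
$$(2J^2+2J+4)T+J^2+2J+2<L, \tag{A.8}$$
and in particular $d<L-J$.

The Zariski closure of the image of a rational map in $d$ variables is an algebraic set of dimension at most $d$, defined over $\mathbb Q$. Let $\mathcal Z$ be the union of these finitely many closures. Taking a sum of squares of defining equations, we can write $\mathcal Z$ as the real zero set of one polynomial $\mathcal P$ with integer coefficients.

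*Local uniqueness.* Let $f$ be nondegenerate. Consider a candidate on a nonempty open subset of $\mathcal R$ that satisfies the restriction in Assumption 2. If $(\tilde\Gamma,\nabla\tilde C)\ne(\Gamma,\nabla C)$ at some point, the same holds on an open set. Lemma 3 then gives an open set of products with $\mathsf D^N\log f(\vartheta(q))\in\mathcal Z$. Since $\vartheta$ is a diffeomorphism, this contradicts nondegeneracy. Thus $(\tilde\Gamma,\nabla\tilde C)=(\Gamma,\nabla C)$. It follows that $\tilde Y=Y$, and Eq. (5) gives $\tilde\alpha=\alpha$.

*Part (a).* By Lemma 2, $\tilde s$ supplies such a candidate on $\mathcal R\cap\tilde{\mathcal R}$, which is dense in $\mathcal R$. The equalities extend to $\operatorname{cl}\mathcal R$ by continuity. The remaining statements follow from Lemma 1(c) and Eq. (4).

*Part (b).* Fix $f_0$, and consider polynomials $\rho$ modulo constants, a space of dimension $L$. Suppose that $\mathsf D^N(\log f_0+\rho)(\theta)=z$ for some $(\theta,z)\in\Theta\times\mathcal Z$. Taylor's formula expresses $\rho$ as a smooth function of $(\theta,z)$. The algebraic set $\mathcal Z$ is a finite union of manifolds of dimension at most $d$, and $J+d<L$. So these $\rho$ form a null set.

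In particular, the densities with $\mathsf D^N\log f(\theta)\notin\mathcal Z$ for all $\theta\in\Theta$ are $C^\infty$-dense. They form a $C^N$-open set because $\Theta$ is compact and $\mathcal Z$ is closed. ∎

**Proof of Proposition 1.** Let $\Psi$ be a diffeomorphism of $\mathcal Q$ that fixes $q_0$. The structure $(\Theta,f,v\circ\Psi,C\circ\Psi,\alpha)$ has the same $c$, $x_0$, and $u$ as $s$, and it generates $(\Psi^{-1}(Q),P)$. It is observationally equivalent to $s$ if $\Psi$ preserves the tariff and the distribution of $Q$.

For (a), take a ball with closure in $(\mathcal E\cap\mathcal R)\setminus\{q_0\}$ on which, after relabeling, $\partial_1p\ne0$. Let $\nabla'$ be the gradient in the first three attributes. Choose a smooth $\chi$ supported in the ball so that
$$X=g^{-1}(\nabla'p\times\nabla'\chi,\,0,\dots,0)$$
is not identically zero. Then $\operatorname{div}(gX)=0$ and $X\cdot\nabla p=0$, so the flow of $X$ preserves both objects. Let $\Psi$ be this flow at a small positive time. Then $v\circ\Psi$ equals $v$ outside the ball but not throughout it. So it is not an affine function of $v$ on $\mathcal E$.

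For (b), uniqueness makes $u$ rotation invariant. Let $\Psi$ rotate $(q_1,q_2)$ through the angle $q_1^2+q_2^2$ and fix the other attributes. It preserves $|q|$ and every rotation-invariant distribution. Each component of $\Psi$ depends on at most two attributes, and $C\circ\Psi=C$, so Assumption 2 holds. Finally, $\Psi$ is not affine on $\mathcal E$. ∎

**Proof of Theorem 2.** Let $N=5J^3$. Suppose that an equivalent admissible overlapping pair has $\tilde v$ not affine in $v$. By analyticity, $\tilde\Gamma\ne\Gamma$ on a dense open set.

Choose $\tilde\theta\in\tilde U_1\cap\tilde U_2$, with purchases $q^1$ and $q^2$, so that $q^i\in\mathcal R_i$ for $i=1,2$ and $\tilde\Gamma(q^2)\neq\Gamma(q^2)$. Require also that either $\tilde H_2(q^2)\ne H_2(q^2)$ or $\tilde H_2\equiv H_2$ near $q^2$. Each requirement holds on a dense open set of $\tilde\theta$, so the choice is possible.

We now obtain $j^Nc_2$ at $v(q^2)$ from a short list of parameters. We use finitely many smooth maps on open sets, which depend only on the fixed objects $(\Theta,f,v,C_1,\alpha)$.

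1. Take $\vartheta_1(q^1)$ and $q^2$ as parameters. This uses $2J$ numbers.

2. The function $u_1$ solves the fixed elliptic equation (2). Lemma A.1, in the original coordinates, gives $j^{N+2}u_1$ at $\vartheta_1(q^1)$ from $2T$ numbers. This determines $q^1$, $j^{N+2}p_1(q^1)$, and $j^Ng_1(q^1)$.

3. Take $j^{N+3}\tilde v$ at $q^1$ and $q^2$ as parameters. This uses at most $2J^2T$ numbers. Eq. (4) in market 1 then determines $j^N\log\tilde f(\tilde\theta)$.

4. In market 2, Eq. (4) gives, near $q^2$,
$$\log f(\vartheta_2)+\log\frac{\det H_2}{|\det Dv|}=\log\tilde f(\tilde\vartheta_2)+\log\frac{\det\tilde H_2}{|\det D\tilde v|}.$$
Differentiating in the first attribute gives a third-order equation for $p_2$ with symbol $\xi_1\,\xi^\top(H_2^{-1}-\tilde H_2^{-1})\xi$. If $\tilde H_2(q^2)\neq H_2(q^2)$, Lemma A.1 gives $j^{N+2}p_2(q^2)$ from $3T+J^2$ numbers. Otherwise, $(\Gamma_{ij}-\tilde\Gamma_{ij})\cdot\nabla p_2=0$ is a nontrivial first-order equation for some $i,j$, and $T+J^2$ numbers suffice.

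5. Eq. (4) now gives $j^Ng_2(q^2)$. Eq. (5) is a linear elliptic equation for $C_2$, so $2T$ more numbers give $j^NC_2(q^2)$, and hence $j^Nc_2(v(q^2))$.

The polynomial $\rho=e^{|x|^2}(c_2-\bar c)$ is a smooth function of a point $x$ and of $j^Nc_2(x)$. So $\rho$ lies in a finite union of smooth images of open sets of dimension at most $(2J^2+7)T+J^2+2J$. By (A.8), this dimension is less than $L$. The polynomials form a space of dimension $L+1$, so the union is null. ∎

**Proof of Theorem 3.** Suppose that an alternative, equivalent in every market, has $(\tilde\Gamma,\nabla\tilde C)\ne(\Gamma,\nabla C)$ somewhere in $\mathcal E$. By Lemmas 1 and 2, this happens on a nonempty open subset of $\bigcap_i(\mathcal R_i\cap\tilde{\mathcal R}_i)$. Lemma 3 gives a single product $q$ at which Eq. (6) holds in all $k+1$ markets.

The true $(v,C)$ is fixed. So the tuple $(\rho_1,\dots,\rho_{k+1})$ of polynomials of degree at most $N$, modulo constants, is given by one of finitely many smooth functions of $q$, the common jet $j^{N+3}(\tilde v,\tilde C)(q)$, and the pairs $(\omega_i,\vartheta_i(q))$. The number of these arguments is at most
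$$J+k\binom{N+3+J}{J}+J(J+1)T+(k+1)(4T+J^2+J+2)=k\frac{N^J}{J!}+O(N^{J-1}).$$
For a large enough $N=N'$, this is less than $(k+1)L$ for all $k\le J+1$. So the exceptional tuples form a null set. For every other tuple, $\Gamma$ and $\nabla C$ are identified on $\mathcal E$, and Eq. (5) identifies $\alpha$. ∎

**Proof of Theorem 4.** The map $\eta\mapsto Y_\eta$ is continuous in the sup-norm on the compact set $\mathcal N$. So the sample moments are bounded and equicontinuous in $\eta$, uniformly in $n$ and $k$. By the strong law of large numbers, the criterion converges uniformly, almost surely, to its continuous population counterpart.

That limit vanishes exactly when $\eta$ solves Eq. (5) on $\operatorname{int}\mathcal K$. By local uniqueness in the proof of Theorem 1, its only zero is $\eta_0$. Compactness gives $\hat\eta\to\eta_0$. The last statement follows by applying Grönwall's inequality to $\partial_i\partial_j\hat v=D\hat v\,\hat\Gamma_{ij}$ along the radii of $\mathcal K$. ∎
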